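# $k$-SVRG with Adaptive Refreshing: The Price of Choosing Which Snapshots to Update

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-SVRG method of Raj and Stich stores a few snapshot points and, every $n/k$ steps, assigns the newest one to a random set of components. Its gradient estimator stays unbiased however this set is chosen, so it is tempting to choose it by looking at the run.

We determine the worst-case cost of doing so, up to logarithmic factors. Let $K=\min\{k,n^{1/3}\}$. Every rule that refreshes at most $n/k$ components at a time, and each component at least once in two epochs, has complexity $\mathcal O((n+K\kappa)\log\frac1\epsilon)$. The factor $K$ is necessary: if the stepsize exceeds $1/(KL)$ by a polylogarithmic factor, refreshing the misclassified examples can prevent convergence on a smoothed hinge loss for superpolynomially many (in $K$) epochs. Averaging the snapshots over a whole epoch removes the factor $K$ for all rules.

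## 1 Introduction

Consider the finite-sum problem
$$x^\star:=\arg\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
with convex, $L$-smooth components and a $\mu$-strongly convex average. We write $\kappa=L/\mu$.

Variance reduced methods correct the stochastic gradient of $f_i$ by its value at a snapshot point $\theta_i$. SVRG (Johnson and Zhang, 2013) refreshes all snapshots together. SAGA (Defazio et al., 2014) refreshes the one that was just sampled. In $k$-SVRG (Raj and Stich, 2018) a fraction $1/k$ of them is refreshed at a time, and this set is decoupled from the samples that move the iterate. One could therefore give priority to hard examples, as is common in training (Shrivastava et al., 2016). Unlike adaptive sampling, this introduces no bias and needs no importance weights.

*If every component is refreshed often enough, does it matter how the refreshed components are chosen?*

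It does, and the worst-case cost grows with the number of snapshots until $k$ reaches $n^{1/3}$ (Table 1).

| refreshed set | snapshot averaged over | factor $A$ | reference |
|---|---|---|---|
| independent sample (V2) | one inner loop | $1$ | Raj and Stich |
| sampled indices (V1) | one inner loop | $1$ | stated by Raj and Stich; Theorem 2(a) |
| reshuffled blocks ($k_2$-SVRG) | one inner loop | $\log^2 (2k)$ | Theorem 2(b) |
| **any admissible rule** | one inner loop | $\min\{k,n^{1/3}\}$, tight up to logarithms | Theorems 1 and 6 |
| **any admissible rule** | one epoch | $1$ | Theorem 2(c) |

*Table 1: The complexity is $\mathcal O((n+A\kappa)\log\frac1\epsilon)$.*

### 1.1 V1, V2 and $k_2$-SVRG

Raj and Stich propose three refresh rules.

**V2** draws the set independently of the run. A refreshed component is then a typical component at the new snapshot, which is what the convergence proof needs.

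**V1** refreshes the indices sampled in the last inner loop. Their analysis (proof of their Lemma 4) computes an expectation at a fixed point $x$ and then substitutes the new snapshot for $x$. The snapshot depends on the same indices, so this step needs a further argument.

**$k_2$-SVRG** runs through the blocks of a random permutation. It stores at most $2k$ snapshots and performed best in their experiments, but was left without a convergence guarantee.

Thus two of the three original rules already make the refreshed set and the snapshot dependent.

### 1.2 Contributions

- **Upper bound.** We prove linear convergence with stepsize of order $1/(\mu n+KL)$ for every rule that has the budget and the deadline of $k_2$-SVRG. The rule may depend on the problem and on the entire past.
- **Lower bound.** We show that $K=\min\{k,n^{1/3}\}$ cannot be improved by more than logarithmic factors, in either regime.
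- **A remedy.** With $k$ more stored vectors, all such rules converge with stepsize of order $1/(\mu n+L)$.
- **The original variants.** We supply the missing argument for V1, and prove a rate for $k_2$-SVRG within $\mathcal O(\log^2k)$ of the rate of SAGA.

**Outline.** Section 2 explains the exponents and Section 3 defines the algorithm. Section 4 states the results. The proofs are in the appendix.

### 1.3 Related Work

General frameworks for refreshing stored gradients were given by Hofmann et al. (2015), Reddi et al. (2015), Qian et al. (2019) and Morin and Giselsson (2020). Their linear rates, like those of Sebbouh et al. (2019) and Kovalev et al. (2020) for variants of SVRG, concern prescribed schedules or prescribed refresh probabilities. Ying et al. (2017) and Malinovsky et al. (2021) reshuffle the samples themselves, whereas our samples are independent.

Arbitrary refresh orders are allowed in the theory of incremental aggregated gradient methods (Gürbüzbalaban et al., 2017; Vanli et al., 2018); see Zhu et al. (2026) for a joint treatment with SAG and SAGA. For delays of order $n$, the first two works use stepsizes of order at most $1/(nL)$. We know of no earlier sharp bound for an unbiased method with adaptive refreshing.

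We borrow several ideas. Comparing the iterates with an earlier iterate, and the resulting recursion for suffix averages, follow Shamir and Zhang (2013). For V1 we use the replace-one stability argument of Hardt et al. (2016). Thresholded losses along nearly orthogonal directions appear in the generalization lower bounds of Feldman (2016).

## 2 Adaptive Refreshing: An Informal View

Put $s=\eta L$, and let $H$ be the mean squared error of the stored gradients. Noise of size $H$ keeps the suboptimality at about $\eta H$. Refreshing at a typical moment therefore produces a new table with error $sH$, and a small constant $s$ gives a contraction.

An adaptive rule can refresh each component at its worst moment. If an epoch contains $P$ essentially different snapshots, the new error can be as large as $PsH$. Clearly $P\le k$.

There is a second limit. In $n/P$ steps the noise moves the iterate by a squared distance of about $\eta^2Hn/P$, which changes a gradient by at most $s^2Hn/P$ in squared norm. The gain per epoch is therefore about
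$$\max_{P\le k}\ \min\{sP,\ s^2n/P\},$$
and it reaches one at $s=1/\min\{k,n^{1/3}\}$. Section 4 makes both directions of this heuristic rigorous.

### 2.1 Notation

Let $n=k\ell$. Loop $m\ge0$ consists of the times $I_m=\{m\ell,\dots,(m+1)\ell-1\}$, and an epoch is $k$ loops. We set $f^\delta=f-f(x^\star)$ and
$$h_i(x)=f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle,\qquad q_i(x)=\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2.$$
The $h_i$ are convex and nonnegative, their average is $f^\delta$, and $q_i\le 2Lh_i$. The expectation conditional on everything before the $t$-th sample is $\mathbb E_t$.

## 3 The Algorithm

**Algorithm 1** ($k$-SVRG with a general refresh rule). Set $\theta_i^0=x_0$ for all $i$. For $m=0,1,\dots$:

1. For $t\in I_m$, draw $i_t\in[n]$ uniformly and independently of the past, and set $x_{t+1}=x_t-\eta g_t$, where
$$g_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(\theta^m_{i_t})+\frac1n\sum_{i=1}^n\nabla f_i(\theta_i^m).$$
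2. Set $\tilde x^{m+1}=\sum_{t\in I_m}\pi_tx_t$, with weights $\pi_t\propto(1-\eta\mu)^{-t}$ that sum to one.
3. Choose $\Phi^m\subseteq[n]$. Set $\theta_i^{m+1}=\tilde x^{m+1}$ for $i\in\Phi^m$, and $\theta_i^{m+1}=\theta_i^m$ otherwise.

The set $\Phi^m$ may depend on the problem, the past and private randomness, but not on future samples. A rule is **admissible** if it always meets two conditions:

- **Budget:** $|\Phi^m|\le\ell$.
- **Deadline:** every index belongs to at least one of any $2k$ consecutive sets $\Phi^m$.

An admissible rule keeps at most $2k$ snapshots and uses $\mathcal O(1)$ gradients per step on average. We do not count the cost of choosing $\Phi^m$.

The rule V1 is $\Phi^m=\{i_t:t\in I_m\}$. The rule of $k_2$-SVRG draws an independent uniform permutation for each epoch and uses its $k$ consecutive blocks. The latter is admissible.

## 4 Theoretical Analysis

### 4.1 Upper Bounds

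**Convergence Results.** We say that the method *converges with factor $A$* if every stepsize $\eta\le 1/(10\mu n+32AL)$ gives, for all $T$,
$$\mathbb E\|x_T-x^\star\|^2\le(1-\eta\mu)^T\Big(\|x_0-x^\star\|^2+6\eta n f^\delta(x_0)\Big).\tag{2}$$
The bracket is at most $3f^\delta(x_0)/\mu$. With the largest such stepsize, it is reduced by a factor $\epsilon$ in $\mathcal O((n+A\kappa)\log\frac1\epsilon)$ steps.

**Theorem 1.** *With any admissible rule, Algorithm 1 converges with factor $K=\min\{k,n^{1/3}\}$.*

*Proof Sketch.* We compare each snapshot with the average of the last $w$ iterates. Selecting among these long averages gains at most a factor $n/w$. By the budget, the comparison error can be averaged over time, and Lemma 4 bounds it. We then take $w\approx n^{2/3}$. Details are in Appendix B. ∎

**Theorem 2.** *Let $\lambda_k=\sum_{u=1}^k1/u$.*

*(a) V1 converges with factor $1$.*

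*(b) $k_2$-SVRG converges with factor $2\lambda_k^2$, where $T$ in (2) ranges over the multiples of $n$.*

*(c) Replace $\tilde x^{m+1}$ by the uniform average of $x_t$ over $(m+1)\ell-n\le t<(m+1)\ell$, with $x_t:=x_0$ for $t<0$. Then every rule that meets the deadline converges with factor $1$.*

**Remark 1 (Implementation).** For part (c) it suffices to keep the sums of the iterates over each of the last $k$ loops. No further gradients are needed.

The proofs use three lemmas. For $t\in I_m$ let $H_t=\frac1n\sum_iq_i(\theta_i^m)$. Fix $T$, put $\omega_t=(1-\eta\mu)^{-t-1}$, and define
$$F=\sum_{t=0}^{T-1}\omega_t\mathbb Ef^\delta(x_t),\qquad G=\sum_{t=0}^{T-1}\omega_t\mathbb E\|g_t\|^2,\qquad \mathcal H=\sum_{t=0}^{T-1}\omega_t\mathbb EH_t,$$
together with $F^+=F+3nf^\delta(x_0)$.

**Lemma 3.** *We have $\mathbb E_t\|g_t\|^2\le4Lf^\delta(x_t)+2H_t$, and so $G\le4LF+2\mathcal H$. If $G\le64ALF^+$ and $\eta\le1/(32AL)$, then (2) holds.*

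**Lemma 4.** *For deterministic times $0\le a\le b$,*
$$\mathbb E\|x_b-x_a\|^2\le\sum_{t=a}^{b-1}\mathbb E\Big[2\eta\big(f^\delta(x_a)-f^\delta(x_t)\big)+\eta^2\|g_t\|^2\Big].$$

For $t<0$ set $x_t=x_0$ and $g_t=0$. Given a multiple $w\le n$ of $\ell$, let $y^j$ be the uniform average of the iterates over $W_j=\{(j+1)\ell-w,\dots,(j+1)\ell-1\}$.

**Lemma 5.** *For an admissible rule and $t\in I_m$, on every sample path,*
$$H_t\le\frac{4L}w\sum_{r=t-3n}^{t-1}f^\delta(x_r)+\frac{2L^2}k\sum_{j=\max\{0,m-2k\}}^{m-1}\|\tilde x^{j+1}-y^j\|^2.$$

### 4.2 Lower Bound

**Theorem 6.** *There is an absolute constant $K_0$ with the following property. Let $\ell$ be even, let $K=\min\{k,n^{1/3}\}\ge K_0$, and suppose that*
$$\frac{\ln^{16}K}{K}\le\eta L\le3.\qquad\text{Put}\quad Q=\frac{\sqrt{\eta LK}}{\ln^7K}.$$
*Then there are $L$-smooth, $(L/n)$-strongly convex components in dimension $\mathcal O(\ln^3K)$, a point $x_0\ne x^\star$ and an admissible rule such that the following holds for each $m$ with $k\le m\le ke^Q$. With probability at least $1/2$, the snapshot $\tilde x^{m+1}$ and all iterates of loop $m$ satisfy*
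$$\|x-x^\star\|^2\ge\|x_0-x^\star\|^2/\ln^5K.$$
*This holds for any nonnegative averaging weights $\pi_t$.*

*Proof Sketch.* The loss has constant slope on misclassified examples. If only those examples are refreshed, their stored loss gradients never change, and the method behaves like SGD with persistent noise. This noise misclassifies every example once per epoch, so the deadline never forces a different choice. Details are in Appendix C. ∎

**Corollary 7.** *Let $\ell$ be even, $K\ge K_0$ and $\kappa\ge n$. Let $T^\star$ be the least $T$ for which some constant stepsize $\eta<1/\mu$ ensures $\mathbb E\|x_t-x^\star\|^2\le\|x_0-x^\star\|^2/n$ for all $t\ge T$, all problems (1), all $x_0$ and all admissible rules. Then, with absolute constants $c,C>0$,*
$$cK\kappa/\ln^{16}\kappa\ \le\ T^\star\le\ CK\kappa\ln n.$$

**Remark 2 (Standard stepsizes).** Take $\mu=L/n$ and $\eta=1/(42L)$. By Theorem 2, V1 and the epoch-averaged method gain a constant factor per epoch. The rule of Theorem 6 makes no lasting progress for $\exp(\tilde\Omega(\sqrt K))$ epochs.

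**Remark 3 (Scope).** Theorem 6 is asymptotic. We have not optimized the logarithms, and $K_0$ is very large. The theorem gives a long stagnation and does not assert divergence.

**The Instance.** Rescale so that $L=6$, and hence $\eta\le1/2$. Let $\Lambda=\ln K$, let $J$ be the power of two in $[\Lambda^5/\eta,2\Lambda^5/\eta)$, and set
$$d=\lceil4\Lambda^3\rceil,\quad N=\Big\lceil\frac K{\eta\Lambda^2}\Big\rceil,\quad\nu=\frac Nn,\quad\gamma=\eta\nu,\quad p=J\nu,\quad w=\ell\Big\lceil\frac kK\Big\rceil.$$
Appendix C constructs unit vectors $a_1,\dots,a_J\in\mathbb R^d$ with
$$\langle a_u,e_1\rangle=\frac1{\sqrt d},\qquad\frac1J\sum_ua_u=\frac{e_1}{\sqrt d},\qquad\frac1J\sum_ua_ua_u^\top=\frac Id,\qquad|\langle a_u,a_v\rangle|\le\frac1\Lambda\quad(u\ne v).\tag{3}$$
Define
$$V=\frac pd\Big(1-\frac pd\Big),\quad\sigma^2=\frac{\eta^2V}{1-(1-\gamma)^2},\quad\rho=\frac\sigma{\sqrt\Lambda},\quad\beta=\sqrt{2\ln(J\Lambda^4)},\quad b=\beta\sigma-3\rho.$$

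Choose disjoint groups $C_1,\dots,C_J\subset[n]$ of size $N$. Put $a(i)=a_u$ for $i\in C_u$, and $a(i)=0$ for ungrouped indices. Let $\psi$ be the smoothed hinge with $\psi(0)=0$ and $\psi'(z)=\min\{\max\{z,0\},1\}$. The problem is
$$f_i(x)=\psi(\langle a(i),x\rangle-b)+\frac\nu2\|x\|^2,\qquad x_0=\sqrt d\,(b+1)e_1,\qquad x^\star=0.$$
Index $i$ is *misclassified* at $x$ if $\langle a(i),x\rangle\ge b+1$. All grouped indices are misclassified at $x_0$.

**The Rule.** Half of the budget cycles through the ungrouped indices. The other half refreshes up to $\ell/2$ indices that are misclassified at $\tilde x^{m+1}$, oldest first. If a grouped index is ever absent from $k$ consecutive sets, an *alarm* is raised, and from then on the second half cycles through the grouped indices.

The remaining lemmas concern the run with the alarm disabled. In that run $\nabla f_i(\theta_i^m)=a(i)+\nu\theta_i^m$ for all $i$ and $m$. With $\xi_t=a(i_t)-\mathbb Ea(i_t)$ and $\bar\theta^m=\frac1n\sum_i\theta_i^m$, this gives
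$$x_{t+1}=x_t-\eta\nabla f_{i_t}(x_t)+\eta\xi_t+\gamma(\theta^m_{i_t}-\bar\theta^m).\tag{4}$$
We collect the last term in the process $\zeta_0=0$, $\zeta_{t+1}=(1-\gamma)\zeta_t+\gamma(\theta^m_{i_t}-\bar\theta^m)$. Asymptotic notation refers to $K\to\infty$, uniformly in all other parameters.

**Lemma 8.** *The event $\mathcal B$ that $\|x_t\|\le\sqrt K$ and $\|\zeta_t\|\le1$ for all $t\le2ne^Q$ has probability $1-o(1)$.*

A *trial* is a time interval $[t_0,t_2]$, where $t_0$ is a multiple of $\ell$, $t_1=t_0+w\lceil\Lambda/(\gamma w)\rceil$ and $t_2=t_1+w$. Within a trial put
$$z_t=\eta\sum_{r=t_0}^{t-1}(1-\gamma)^{t-1-r}\xi_r,\qquad Z_t^u=\langle a_u,z_t\rangle,\qquad U_t^u=\eta\sum_{r=t_0}^{t-1}(1-\gamma)^{t-1-r}\mathbf 1\{i_r\in C_u\}.$$
The trial *succeeds for $u$* if

- (i) $Z^u_t\ge\beta\sigma-\rho$ on $[t_1,t_2]$;
- (ii) $U_t^u\le\rho$ on $[t_1,t_2]$;
- (iii) $Z_t^v\le\beta\sigma-5\rho$ on $[t_0,t_2]$ for every $v\ne u$.

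Success depends only on the samples $i_{t_0},\dots,i_{t_2-1}$.

**Lemma 9.** *On $\mathcal B$, if a trial with $t_2\le2ne^Q$ succeeds for $u$, then all of $C_u$ is refreshed during that trial.*

**Lemma 10.** *A trial succeeds for a given $u$ with probability $\Omega(\eta\Lambda^{-9.5})$. Moreover, with probability $1-o(1)$ the inequality in (iii) holds for all $v\in[J]$.*

## 5 Conclusion

Unbiased gradients and bounded staleness do not suffice to preserve the rate of $k$-SVRG. A rule that looks at the run can cost a factor $\min\{k,n^{1/3}\}$, up to logarithms, and no admissible rule costs more. The loss comes from averaging a snapshot over a much shorter period than the one for which it is kept, and it disappears when the two periods are comparable.

We leave open the exact logarithmic factors, the worst case for quadratic components, and the rate of a fixed cyclic rule.

## References

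- A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NIPS, 2014.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NIPS, 2016.
- W. Feller. Generalization of a probability limit theorem of Cramér. Trans. AMS 54, 1943.
- M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. SIAM J. Optim. 27, 2017.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA 58, 1963.
- T. Hofmann, A. Lucchi, S. Lacoste-Julien, B. McWilliams. Variance reduced stochastic gradient descent with neighbors. NIPS, 2015.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.
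- D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.
- G. Malinovsky, A. Sailanbayev, P. Richtárik. Random reshuffling with variance reduction: New analysis and better rates. arXiv:2104.09342, 2021.
- M. Morin, P. Giselsson. Sampling and update frequencies in proximal variance-reduced stochastic gradient methods. arXiv:2002.05545, 2020.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1994.
- X. Qian, Z. Qu, P. Richtárik. SAGA with arbitrary sampling. arXiv:1901.08669, 2019.
- A. Raj, S. U. Stich. $k$-SVRG: Variance reduction for large scale optimization. arXiv:1805.00982, 2018.
- S. Reddi, A. Hefny, S. Sra, B. Póczos, A. Smola. On variance reduction in stochastic gradient descent and its asynchronous variants. NIPS, 2015.
- O. Sebbouh, N. Gazagnadou, S. Jelassi, F. Bach, R. Gower. Towards closing the gap between the theory and practice of SVRG. arXiv:1908.02725, 2019.
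- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.
- A. Shrivastava, A. Gupta, R. Girshick. Training region-based object detectors with online hard example mining. CVPR, 2016.
- N. D. Vanli, M. Gürbüzbalaban, A. Ozdaglar. Global convergence rate of proximal incremental aggregated gradient methods. SIAM J. Optim. 28, 2018.
- B. Ying, K. Yuan, A. H. Sayed. Variance-reduced stochastic learning under random reshuffling. arXiv:1708.01383, 2017.
- F. Zhu, R. W. Heath Jr., A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

# Appendix

## A Probabilistic Tools

**Moderate Deviations.** We use the following consequence of Feller (1943). There is an absolute constant $c_0>0$ such that, if $y\ge1$ and the $X_r$ are independent and centered with $\sum_r\mathbb EX_r^2=1$ and $|X_r|\le c_0y^{-3}$, then
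$$\mathbb P\Big(\sum_rX_r\ge y\Big)\ge c_0\,y^{-1}e^{-y^2/2}.\tag{5}$$

**Exponential Moments.** If $X$ is centered and $|X|\le\varepsilon\le1$, Taylor's formula gives
$$\mathbb Ee^X\le\exp\big(\tfrac12(1+\varepsilon)\mathbb EX^2\big).\tag{6}$$

**Contracting Processes.** The next lemma uses the hyperbolic cosine argument of Pinelis (1994).

**Lemma 11.** *Let $Y_0\in\mathbb R^d$ be fixed and let $Y_{t+1}=Y_t'+\chi_t$, where $Y_t'$ is known at time $t$ and $\|Y_t'\|\le(1-\gamma)\|Y_t\|$. Suppose that $\mathbb E_t\chi_t=0$, $\|\chi_t\|\le1/\lambda$, $\mathbb E_t\|\chi_t\|^2\le V_0$ and $(1-\gamma)^w\ge1/2$. Then for all $t'\ge w$ and $R>0$,*
$$\mathbb P\Big(\max_{t'-w\le t\le t'}\|Y_t\|\ge R\Big)\le2\exp\big(\lambda\|Y_0\|+\lambda^2V_0/\gamma-\lambda R/2\big).$$

*Proof.* Let $0<\alpha\le\lambda$. The Hessian of $\cosh(\alpha\|y\|)$ has norm at most $\alpha^2\cosh(\alpha\|y\|)$. Taylor's formula and $\int_0^1(1-r)e^r\,dr\le1$ therefore give
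$$\mathbb E_t\cosh(\alpha\|Y_{t+1}\|)\le e^{\alpha^2V_0}\cosh(\alpha\|Y'_t\|).$$
With $\alpha_t=\lambda(1-\gamma)^{t'-t}$, the process $\cosh(\alpha_t\|Y_t\|)\exp(-V_0\sum_{r=1}^t\alpha_r^2)$ is thus a nonnegative supermartingale for $t\le t'$. We have $\sum_r\alpha_r^2\le\lambda^2/\gamma$, and $\alpha_t\ge\lambda/2$ for $t\ge t'-w$. The maximal inequality for nonnegative supermartingales gives the claim. ∎

## B Proofs of the Upper Bounds

Throughout, $s=\eta L$ and $\eta\mu\le1/(10n)$. By Bernoulli's inequality, $\omega_t\le2\omega_r$ whenever $t-r\le5n$. In particular $\pi_t\le2/\ell$. Since $\omega_r\le1$ for $r<0$, we also have $\sum_{r=-3n}^{T-1}\omega_r\mathbb Ef^\delta(x_r)\le F^+$. Hence
$$\sum_{t=0}^{T-1}\omega_t\sum_{r=t-3n}^{t-1}\mathbb Ef^\delta(x_r)\le6nF^+.\tag{7}$$

**Proof of Lemma 3.** The table is fixed before $i_t$ is drawn, so $\mathbb E_tg_t=\nabla f(x_t)$. The vector $g_t$ is $\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x^\star)$ minus the centered version of $\nabla f_{i_t}(\theta^m_{i_t})-\nabla f_{i_t}(x^\star)$. Together with $q_i\le2Lh_i$, this gives the first claim. By strong convexity,
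$$\mathbb E_t\|x_{t+1}-x^\star\|^2\le(1-\eta\mu)\|x_t-x^\star\|^2-2\eta f^\delta(x_t)+\eta^2\mathbb E_t\|g_t\|^2.$$
Multiplying by $\omega_t$ and summing yields
$$(1-\eta\mu)^{-T}\mathbb E\|x_T-x^\star\|^2\le\|x_0-x^\star\|^2-2\eta F+\eta^2G.$$
The hypotheses imply $\eta^2G\le2\eta F^+$, which proves (2). ∎

**Proof of Lemma 4.** For $t\ge a$, expand $\|x_{t+1}-x_a\|^2$. By convexity,
$$\mathbb E_t\langle g_t,x_t-x_a\rangle=\langle\nabla f(x_t),x_t-x_a\rangle\ge f(x_t)-f(x_a).$$
Sum over $t$. ∎

**Proof of Lemma 5.** Let $j(i)$ be the loop at whose end $\theta_i^m$ was written. For an initial entry put $j(i)=-1$, and note that it equals $y^{-1}=x_0$. The deadline gives $m-2k\le j(i)\le m-1$, and so $W_{j(i)}\subseteq[t-3n,t-1]$. Since $h_i$ is convex and nonnegative,
$$q_i(y^{j(i)})\le\frac{2L}w\sum_{r=t-3n}^{t-1}h_i(x_r).\tag{8}$$
The range of summation no longer depends on $i$. Now average
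$$q_i(\theta_i^m)\le2q_i(y^{j(i)})+2L^2\|\theta_i^m-y^{j(i)}\|^2$$
over $i$. By the budget, each $j\ge0$ equals $j(i)$ for at most $\ell=n/k$ indices. ∎

**Proof of Theorem 1.** Suppose first that $K=k$. The argument for (8), applied to the weights $\pi_t\le2/\ell$, gives
$$H_t\le\frac{4L}\ell\sum_{r=t-3n}^{t-1}f^\delta(x_r).$$
By (7), $\mathcal H\le24kLF^+$. Thus $G\le52kLF^+$, and Lemma 3 applies.

Now let $K=n^{1/3}\le k$. Take $w=\ell\lceil k/K\rceil$, so that $K^2\le w\le2K^2$ and $w\le n$. For $t,r\in W_j$, Lemma 4 gives
$$\mathbb E\|x_t-x_r\|^2\le2\eta w\,\mathbb E\big[f^\delta(x_t)+f^\delta(x_r)\big]+\eta^2\sum_{r'\in W_j}\mathbb E\|g_{r'}\|^2.$$
This also covers negative times, where the iterate is $x_0$. By Jensen's inequality,
$$\mathbb E\|\tilde x^{j+1}-y^j\|^2\le\frac{4\eta w}\ell\sum_{r\in I_j}\mathbb Ef^\delta(x_r)+\sum_{r\in W_j}\mathbb E\big[2\eta f^\delta(x_r)+\eta^2\|g_r\|^2\big].$$

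Multiply Lemma 5 by $\omega_t$, take expectations and sum over $t<T$. Each $j$ occurs for at most $2n$ times $t$, and for these $\omega_t\le2\omega_r$ for all $r\in W_j$. Each $r$ lies in at most $w/\ell$ windows $W_j$. With (7) we obtain
$$\mathcal H\le\frac{24n}wLF^++8L^2\ell\Big(\frac{6\eta w}\ell F^++\frac{\eta^2w}\ell G\Big)=\Big(\frac{24n}w+48sw\Big)LF^++8s^2wG.$$
Since $s\le1/(32K)$, this is at most $27KLF^++G/64$. Hence $G\le58KLF^++G/32$, so $G\le64KLF^+$ and Lemma 3 applies. ∎

**Proof of Theorem 2(a).** Fix $t\in I_m$. Rerun loop $m$ with $i_t$ replaced by an independent copy, obtaining a direction $g_t'$ and a snapshot $\tilde x'$. The table is constant during the loop, and the maps $x\mapsto x-\eta\nabla f_i(x)$ are nonexpansive. Therefore
$$\|\tilde x^{m+1}-\tilde x'\|\le\eta\|g_t-g_t'\|.$$
The point $\tilde x'$ has the law of $\tilde x^{m+1}$ and is independent of $i_t$. Also $\mathbb E\|g_t-g_t'\|^2\le2\mathbb E\|g_t\|^2$. It follows that
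$$\mathbb Eq_{i_t}(\tilde x^{m+1})\le2\mathbb Eq_{i_t}(\tilde x')+4s^2\mathbb E\|g_t\|^2\le4L\,\mathbb Ef^\delta(\tilde x^{m+1})+4s^2\mathbb E\|g_t\|^2.$$
An old entry survives the loop with probability $(1-1/n)^\ell$, so
$$\mathbb EH_{(m+1)\ell}\le(1-\tfrac1n)^\ell\,\mathbb EH_{m\ell}+\frac1n\sum_{t\in I_m}\mathbb E\big[8Lf^\delta(x_t)+4s^2\|g_t\|^2\big].$$

We unroll this recursion using
$$\Big(\frac{1-1/n}{1-\eta\mu}\Big)^\ell\le e^{-0.9/k}\le1-\frac1{2k},\qquad(1-\eta\mu)^{-2\ell}\le\frac54.$$
The bracket at time $t$ enters $\mathcal H$ with weight at most $\frac54\cdot\frac\ell n\cdot2k\,\omega_t=\frac52\omega_t$. Likewise $H_0\le2Lf^\delta(x_0)$ enters with weight at most $\frac52n$. Thus $\mathcal H\le20LF^++10s^2G$, and $G\le44LF^++20s^2G$. As $s\le1/32$, we get $G\le64LF^+$. ∎

**Proof of Theorem 2(b).** Write $\lambda=\lambda_k$, so that $s\lambda^2\le1/64$. Let
$$S_j=\frac1n\,\mathbb E\sum_{m=jk}^{(j+1)k-1}\ \sum_{i\in\Phi^m}q_i(\tilde x^{m+1}),\qquad S_{-1}=H_0.$$
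During epoch $j$ we have $\mathbb EH_t\le S_{j-1}+S_j$.

Fix $j$ and number its loops $u=1,\dots,k$ from the end. Let $\varphi_u$ be the average of $\mathbb Ef^\delta(x_t)$ over loop $u$. Put $A_u=(\varphi_1+\dots+\varphi_u)/u$ and $A_*=\max_uA_u$. Given the samples and the earlier blocks, the block of loop $u$ contains any fixed index with probability at most $1/u$. Hence
$$S_j\le4L\sum_{u=1}^k\frac{\varphi_u}u=4L\Big(A_k+\sum_{u<k}\frac{A_u}{u+1}\Big)\le4L\lambda A_*.$$
By Lemma 3, the average of $\mathbb E\|g_t\|^2$ over the last $u$ loops is, for every $u$, at most
$$4LA_*+2(S_{j-1}+S_j)\le\Gamma:=12L\lambda A_*+2S_{j-1}.$$

Apply Lemma 4 with $b=(j+1)n$ and with $a$ the time in loop $u+1$ that minimizes $\mathbb Ef^\delta(x_a)$. The function differences within loop $u+1$ are nonpositive, so
$$0\le2\eta u\ell(\varphi_{u+1}-A_u)+\eta^2(u+1)\ell\,\Gamma.$$
Thus $\varphi_{u+1}\ge A_u-\eta\Gamma$, which gives $A_u\le A_{u+1}+\eta\Gamma/(u+1)$. Summing, $A_*\le A_k+\eta\lambda\Gamma$. Solving for $A_*$ yields
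$$S_j\le5L\lambda A_k+S_{j-1}/6.$$

Let $\Omega_j=(1-\eta\mu)^{-(j+1)n}$ and $\mathcal S=n\sum_{j=-1}^{T/n-1}\Omega_jS_j$. We have $\Omega_j\le\frac{10}9\Omega_{j-1}$, and $\omega_t\le\Omega_j\le\frac{10}9\omega_t$ during epoch $j$. Therefore
$$\mathcal S\le\tfrac{50}9L\lambda F^++\tfrac5{27}\mathcal S,\qquad\mathcal H\le\tfrac{19}9\mathcal S\le15L\lambda F^+.$$
So $G\le34L\lambda F^+$, and Lemma 3 applies. ∎

**Proof of Theorem 2(c).** The snapshots are now the points $y^j$ with $w=n$. Inequality (8) uses only the deadline. With (7) it gives $\mathcal H\le12LF^+$, and so $G\le28LF^+$. ∎

## C Proofs of the Lower Bound

**Parameters.** We have $n\ge K^3$, $\Lambda^{16}/(6K)\le\eta\le1/2$ and $n/K\le w\le2n/K$. For large $K$, substitution gives
$$d\le J\le K/\Lambda^4,\qquad JN\le n/2,\qquad6\le N\le w/2,\qquad\nu\le1/K,\qquad\gamma\le1/K^2,$$
$$\gamma w=\Theta(\Lambda^{-2}),\qquad\sigma^2=\Theta(\eta J/d)=\Theta(\Lambda^2),\qquad\rho=\Theta(\sqrt\Lambda),\qquad1\le\beta^2\le2\Lambda.$$
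In particular $b>0$, $\gamma w\beta\sigma=o(\rho)$ and $\|x_0\|^2=\mathcal O(\Lambda^4\sigma^2)$. A trial consists of $\Theta(\Lambda^3)$ windows of length $w$, and $(1-\gamma)^{t_1-t_0}\le1/K$. Since $\beta^2=\mathcal O(\ln(\Lambda/\eta))$, we also have
$$\eta\beta^3/\sigma=o(1).\tag{9}$$
Each $f_i$ is $2$-smooth and $\nu$-strongly convex, with $\nu\ge L/n$. The maps $x\mapsto x-\eta\nabla f_i(x)$ are therefore $(1-\gamma)$-Lipschitz.

**The Vectors.** Identify $[J]$ with $\mathbb F_2^{\log_2J}$. Choose distinct elements $c_1,\dots,c_d$ uniformly at random and set
$$a_u=d^{-1/2}\big((-1)^{u\cdot c_j}\big)_{j\le d}.$$
For $u\neq v$, the product $\langle a_u,a_v\rangle$ depends only on $u+v$, and is the mean of $d$ draws without replacement from a balanced population of signs. By Hoeffding (1963), its absolute value exceeds $1/\Lambda$ with probability at most $2e^{-d/(2\Lambda^2)}\le2K^{-2}$. Since $J\le K$, some choice satisfies the last condition in (3).

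Translate this choice so that $c_1=0$, which changes the inner products only by signs. The other conditions in (3) follow from the orthogonality of characters.

By (3), $\xi_t$ has covariance $\frac pd(I-pe_1e_1^\top)$. Thus, for $u\ne v$,
$$|\langle a_u,\xi_t\rangle|\le2,\qquad\mathbb E\langle a_u,\xi_t\rangle^2=V,\qquad\big|\mathbb E\langle a_u,\xi_t\rangle\langle a_v,\xi_t\rangle\big|\le2V/\Lambda.\tag{10}$$

**Admissibility.** The budget holds by construction. Any $2k$ consecutive loops cover the ungrouped indices. When the alarm is raised, each grouped index has been absent from at most $k$ consecutive sets. There are at most $n/2$ grouped indices, so any $k$ subsequent consecutive loops cover them all.

**Proof of Lemma 8.** Let $\tau$ be the first time at which $\|x_t\|>\sqrt K$. For $t<\tau$ all snapshots have norm at most $\sqrt K$. In the two applications of Lemma 11 below, we set the noise to zero for $t\ge\tau$. This changes neither process up to time $\tau$.

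For $x_t$, take $Y_t'=x_t-\eta\nabla f(x_t)$. The noise is the centered version of
$$\eta\Big[\big(1-\psi'(\langle a(i_t),x_t\rangle-b)\big)a(i_t)+\nu\theta^m_{i_t}\Big].$$
Its norm is at most $2$, and its variance is at most $V_0=2\eta^2(p+\nu^2K)$. Here $V_0/\gamma=2\eta J+2\gamma K=\mathcal O(\Lambda^5)$ and $\|x_0\|=\mathcal O(\Lambda^3)$. Use $\lambda=1/2$ and $R=\sqrt K$.

For $\zeta_t$, the noise has norm at most $2\gamma\sqrt K$ and variance at most $V_0=\gamma^2K$. Use $\lambda=\sqrt K$ and $R=1$, for which $\lambda^2V_0/\gamma\le1$.

In both cases the failure probability in one window is at most $e^{-\sqrt K/5}$. There are $\mathcal O(Ke^Q)$ windows, and $Q=o(\sqrt K)$. ∎

**Proof of Lemma 9.** Let $\Delta_t=x_t-z_t-\zeta_t$. Compare the gradient step at $x_t$ with the gradient step at $z_t+\zeta_t$. By (4) and the Lipschitz property,
$$\|\Delta_{t+1}\|\le(1-\gamma)\|\Delta_t\|+\eta\,\psi'\big(\langle a(i_t),z_t+\zeta_t\rangle-b\big).\tag{11}$$
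By (iii) and $\|\zeta_t\|\le1$, the last term vanishes unless $i_t\in C_u$. On $[t_1,t_2]$ we therefore have
$$\|\Delta_t\|\le(\sqrt K+1)/K+U_t^u\le\rho+1.$$
For these times and for $v\ne u$,
$$\langle a_u,x_t\rangle\ge b+\rho-2\ge b+1,\qquad\langle a_v,x_t\rangle\le b-\rho+2<b+1.$$
Both inequalities pass to convex combinations. So at the $w/\ell$ snapshots formed from this window, the misclassified set is exactly $C_u$. The available budget is $w/2\ge N$, and the oldest entries are refreshed first. ∎

**Proof of Lemma 10.** Let $\mathcal A=\{Z^u_{t_1}\ge\beta\sigma\}$ and $p_*=e^{-\beta^2/2}/\beta=\Omega(\eta\Lambda^{-9.5})$. The variable $Z_{t_1}^u$ is a sum of independent centered terms bounded by $2\eta$, with total variance in $[(1-K^{-2})\sigma^2,\sigma^2]$. By (5) and (9), $\mathbb P(\mathcal A)=\Omega(p_*)$.

*Condition (i).* On $[t_1,t_2]$ write
$$Z_t^u=(1-\gamma)^{t-t_1}(Z^u_{t_1}+M_t).\tag{12}$$
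The martingale $M_t$ is independent of $Z^u_{t_1}$, and its variance is at most $4\eta^2Vw\le8\gamma w\sigma^2=\mathcal O(\rho^2/\Lambda)$. By Kolmogorov's inequality, $\max_t|M_t|\le\rho/2$ with probability $1-o(1)$. Since $\gamma w\beta\sigma=o(\rho)$, this event and $\mathcal A$ imply (i). Thus $\mathcal A$ and (i) hold together with probability $\Omega(p_*)$.

*Condition (ii).* On $[t_1,t_2]$ we have $U_t^u\le2U^u_{t_2}$. From $e^z-1\le2z$ on $[0,1]$ we get
$$\mathbb E\exp(U^u_{t_2}/\eta)\le e^{2\nu/\gamma}=e^{2/\eta}.$$
So (ii) fails with probability at most $e^{(2-\rho/2)/\eta}=o(p_*)$.

*Condition (iii).* Fix $v\ne u$ and a window $[t'-w,t']$ of the trial. Let $\tau$ be the first time in it with $Z^v_\tau>\beta\sigma-5\rho$, and put $\tau=t'$ if there is none. Consider
$$X=\frac\beta\sigma\Big(Z^u_{t_1}+(1-\gamma)^{t'-\tau}Z^v_\tau\Big)=\frac{\beta\eta}\sigma\sum_{r=t_0}^{t_2-1}\big(\alpha_r\langle a_u,\xi_r\rangle+\alpha_r'\langle a_v,\xi_r\rangle\big),$$
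where
$$\alpha_r=(1-\gamma)^{t_1-1-r}\mathbf 1\{r<t_1\},\qquad\alpha'_r=(1-\gamma)^{t'-1-r}\mathbf 1\{r<\tau\}.$$
These coefficients are predictable, so $X$ is a sum of martingale differences. By (9), each is bounded by $4\beta\eta/\sigma=o(\beta^{-2})$. By (10), their conditional variances sum to at most $2\beta^2(1+2/\Lambda)$. Applying (6) conditionally and using $\beta^2\le2\Lambda$, we get $\mathbb Ee^X\le e^{\beta^2+\mathcal O(1)}$.

If $\mathcal A$ holds and the threshold is crossed in this window, then $X\ge2\beta^2-6\beta\rho/\sigma=2\beta^2-\mathcal O(1)$. By Markov's inequality this has probability $\mathcal O(e^{-\beta^2})$. Summing over $v$ and the windows,
$$\mathbb P\big(\mathcal A\text{ holds and (iii) fails}\big)=\mathcal O(J\Lambda^3e^{-\beta^2})=\mathcal O(p_*\beta/\Lambda)=o(p_*).$$
This proves the first claim.

For the second claim, repeat the last computation for each $v\in[J]$ without the term $Z^u_{t_1}$. Now $\mathbb Ee^X\le e^{\beta^2/2+\mathcal O(1)}$, and a crossing implies $X\ge\beta^2-\mathcal O(1)$. The union bound is $\mathcal O(J\Lambda^3e^{-\beta^2/2})=\mathcal O(1/\Lambda)$. ∎

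**Proof of Theorem 6.** Tile the time axis with trials. Any $k$ consecutive loops contain a run of $P=\Theta(K/\Lambda^3)$ complete trials. For fixed $u$, successes in different trials are independent. By Lemma 10, a given run of $P$ trials has no success for $u$ with probability at most
$$\exp\big(-\Omega(\eta K\Lambda^{-12.5})\big)\le e^{-Q^2}.$$
Up to time $2ne^Q$ there are $\mathcal O(K^2e^Q)$ pairs of a run and a group, and $Q\ge\Lambda$. So with probability $1-o(1)$, every run has a success for every group.

On this event and $\mathcal B$, Lemma 9 shows that the condition for the alarm is never met. By Lemma 8, the true run thus agrees up to time $2ne^Q$ with the run that has the alarm disabled, with probability $1-o(1)$.

Now fix $k\le m\le ke^Q$ and a group $u$. Consider the trial with $t_1=m\ell$; it has $t_0\ge0$, because trials are shorter than $n$. Each of the following has probability $1-o(1)$:

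- $\mathcal B$ holds and the inequality in (iii) holds for all $v\in[J]$ (Lemmas 8 and 10). Then the last term of (11) vanishes throughout the trial, and $\|x_t-z_t\|\le2$ on $[t_1,t_2]$.
- $|Z^u_{t_1}|\ge\sigma\Lambda^{-1/4}$. This follows from the Berry–Esseen theorem, whose error here is $\mathcal O(\eta/\sigma)$.
- $\max_t|M_t|\le\rho/2$ in (12).

Since $\rho=\sigma\Lambda^{-1/2}$, on these events $\langle a_u,x_t\rangle$ has constant sign on $[t_1,t_2]\supseteq I_m$ and absolute value at least $\sigma\Lambda^{-1/4}/3$. Every convex combination $x$ of the iterates of loop $m$ therefore satisfies
$$\|x\|^2\ge\frac{\sigma^2}{9\sqrt\Lambda}\ge\frac{\|x_0\|^2}{\Lambda^5}$$
for large $K$. ∎

**Proof of Corollary 7.** The upper bound follows from Theorem 1 and $f^\delta(x_0)\le\frac L2\|x_0-x^\star\|^2$. For the lower bound there are three cases.

- If $\eta LK\le4\ln^{16}\kappa$, take $f_i=\frac\mu2\|x\|^2$. Unbiasedness gives $\mathbb Ex_t=(1-\eta\mu)^tx_0$, so at least $1/(2\eta\mu)\ge K\kappa/(8\ln^{16}\kappa)$ steps are needed.
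- If $\eta L>3$, take $f_i=\frac L2\|x\|^2$. Then $\|\mathbb Ex_t\|\ge2^t\|x_0\|$.
- Otherwise Theorem 6 applies with $Q\ge2\ln\kappa$. Its instance is $\mu$-strongly convex, because $\mu\le L/n$. At a time later than $\kappa^2\ge K\kappa$, the expected squared error is still at least $\|x_0\|^2/(2\ln^5K)>\|x_0\|^2/n$. ∎
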